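\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Pro}{\mathbb{P}}
\newcommand{\Lf}{\tilde{F}}
\newcommand{\fa}{\mathrm{fa}}
\newcommand{\spn}{\mathrm{span}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\red}{\mathrm{red}}
\newcommand{\blue}{\mathrm{blue}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}[section]

\begin{document}

\title{Optimal Forecast Aggregation from Dependent Evidence:\\ A Percolation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the partial evidence model of Babichenko and Garber, Bayesian experts see overlapping subsets of $m$ conditionally independent signals, and an aggregator tries to learn the full-information forecast from their forecasts. If the subsets are random, $O(m)$ experts suffice. We ask how many are needed when the signals depend on one another.

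For every Bayesian network we characterize, by a rank condition, the panels of experts whose optimal aggregation can be learned. We then consider signals on a directed square grid, where each expert sees each signal with probability $p$. The number of experts needed is $m^{\alpha(p)+o(1)}$ for $p>\frac12$, with an exponent $\alpha(p)>1$ that we identify. It is $\exp(m^{91/187+o(1)})$ for $p=\frac12$, and $\exp(\Theta(m^{2/3}))$ for $p<\frac12$. In the last case even approximate aggregation fails: with up to $\exp(cm^{2/3})$ experts, the worst-case regret in every period is at least a constant that does not depend on $m$.
\end{abstract}

\section{Introduction}

How many experts must an aggregator consult before their forecasts are worth as much as the evidence behind them? To turn this into a mathematical question we have to settle three points:

\begin{itemize}
\item[(a)] What is asked of the aggregator?
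\item[(b)] How are the pieces of evidence related?
\item[(c)] Who sees which evidence?
\end{itemize}

\noindent
\textbf{What is asked of the aggregator?}
We follow Babichenko and Garber \cite{BG}. In every period, each expert sees her own subset of $m$ signals and announces her posterior probability of a binary event. The aggregator sees these announcements and the past outcomes. His average logarithmic loss should approach that of a Bayesian who sees all the evidence.

\noindent
\textbf{How are the pieces of evidence related?}
In \cite{BG} the signals are independent given the state. We let the signals and the state form an arbitrary Bayesian network, which is unknown to the aggregator.

\noindent
\textbf{Who sees which evidence?}
This is recorded in the $0/1$ \emph{evidence matrix} of experts against signals. We first treat all matrices. We then treat \emph{typical} ones, whose entries are drawn independently. For independent signals, \cite{BG} show that learning is possible whenever the matrix is injective, and they note that a typical matrix is injective once the number of experts is a constant factor larger than $m$.

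\subsection{Dependent evidence environment}
Think of weather stations on a square grid, under a wind that blows from the south-west. The reading of a station depends on the state, and also on the readings of its southern and western neighbors. Each forecasting agency has access to a random fraction $p$ of the stations.

The dependence here is local, and a panel of $O(\ln m)$ agencies already contains, for every station, an agency that sees it together with all its neighbors. One might therefore expect the conclusions of \cite{BG} to survive with different constants. They do not. What matters is the geometry of the stations that an agency does \emph{not} see, and in particular whether these stations percolate.

\subsection{Summary of Results}
We associate with every set of signals a collection of \emph{blocks}, which can be read off the network. Optimal aggregation can be learned if and only if the blocks of the full evidence are a linear combination of the blocks of the experts and of the prior (Theorems \ref{th:pos} and \ref{th:neg}). If the environment changes over time and the prior is not disclosed, the prior must be left out of the combination. In particular, whenever optimal aggregation is possible for all distributions on a network, it is linear in the log-odds of the forecasts.

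Our main result determines the size of the panel that is needed on the grid (Theorem \ref{th:grid} and Table \ref{tb:res}). The transition occurs at $p=\frac12$, which happens to be the value that \cite{BG} use to define a typical matrix. For $p<\frac12$ we prove more: with up to $\exp(cm^{2/3})$ experts, even an aggregator who knows the distribution may lose a constant in every period (Theorem \ref{th:const}).

\begin{table}[h]
\centering
\caption{The number of random experts needed for learning optimal aggregation, when each expert sees each of $m$ signals with a fixed probability $p$.}\label{tb:res}
\medskip
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{|l|c|c|c|}
\hline
 & $p>\frac12$ & $p=\frac12$ & $p<\frac12$\\ \hline
independent signals & $O(m)$ & $O(m)$ & $O(m)$\\ \hline
signals on the grid & $m^{\alpha(p)+o(1)}$ & $\exp(m^{91/187+o(1)})$ & $\exp(\Theta(m^{2/3}))$\\ \hline
\end{tabular}
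\end{table}

\subsection{Techniques}
A known factorization writes the log-odds of a forecast as a sum with one term per block. This gives the positive half of the characterization. For the negative half we must exclude every \emph{nonlinear} aggregation rule. We show that the blocks correspond to distinct irreducible polynomials, and deduce that their terms can be moved independently of each other.

On the grid, the blocks of an expert are governed by the clusters of her unseen signals in the triangular lattice. An expert who has a cluster that nobody else has must get weight zero, because nothing can cancel its term. This gives the lower bounds. For the upper bounds we show that, as long as aggregation is impossible, a new expert has a good chance of increasing the rank of the panel. The constant loss is obtained by using large unseen clusters to carry one-time pads, which hide chosen evidence from chosen experts.

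\subsection{Related Literature}

\subsubsection{Forecast aggregation}
The closest work is \cite{BG}. From it we take the learning problem, the passage to log-odds, the separate treatment of extreme forecasts, and the use of a kernel vector to produce two indistinguishable profiles. Overlapping information was studied earlier in \cite{Clemen,SPU}, and the ignorant aggregator comes from \cite{ABS}. Frongillo, Monroe, Neyman and Waggoner \cite{FMNW} aggregate overlapping independent signals by asking additional questions, and leave correlated signals for future work. Lin and Chen \cite{LC} show that under unrestricted correlation the number of \emph{samples} needed is exponential in the number of experts. Neyman and Roughgarden \cite{NR} learn the best logarithmic pool of arbitrary calibrated experts. The benchmarks in \cite{LC,NR} are functions of the forecasts. Ours is a function of the evidence, and our lower bounds concern the number of \emph{experts}, however many samples are available.

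\subsubsection{Machine learning and percolation}
The factorization into blocks is the c-component, or district, factorization of Tian and Pearl \cite{TP}; see also \cite{Evans}. What we add is that it accounts for every panel whose forecasts always determine the full posterior. Connected sets play a related role in the entropy structure of Markov random fields \cite{YLY}. Our learning algorithm is the standard Bayesian mixture \cite{CBL,KN}, and we make no attempt to optimize its regret.

The exponent $91/187$ derives from the one-arm exponent of Lawler, Schramm and Werner \cite{LSW}. The estimates on largest clusters that we need are of a well-known kind \cite{BCKS,ACCFR}. We include their short proofs in the appendix.

\section{Model}

Let $V=[m]$ be the set of signals and let $\omega\in\{0,1\}$ be the state. A \emph{network} is a directed acyclic graph $G$ on $V\cup\{\omega\}$. An \emph{information structure on $G$} specifies a finite set of values $S_v$ for every signal, and a conditional distribution $\theta_v$ of every node given its parents. The distribution of $(\omega,s)$ is $\prod_v\theta_v$. We assume that the prior $\mu=\Pro(\omega=1)$ lies in $(0,1)$. The structure has \emph{full support} if all the $\theta_v$ are strictly positive. The \emph{family} $\fa(v)$ is the set of signals among $v$ and its parents; thus $\omega$ belongs to no family.

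For $B\subseteq V$ we write $F_B=\Pro(\omega=1\mid s_B)$ and $\Lf_B=\ln\frac{F_B}{1-F_B}$. Expert $i\in[n]$ sees a set $A_i\subseteq V$ and reports $F_{A_i}$. We put $A_0=\emptyset$, so that $F_{A_0}=\mu$. The optimal forecast is $r^*=F_O$, for a fixed set $O\subseteq V$ that contains every $A_i$. Signals outside $O$ are latent variables. The model of \cite{BG} is the case where $O=V$ and the edges are exactly $\omega\to v$ for $v\in V$.

In period $t$, a fresh pair $(\omega_t,s_t)$ is drawn from a structure $C_t$ on $G$. The aggregator sees the $n$ reports, makes a forecast $r_t$, and then sees $\omega_t$. His loss is $l(r,\omega)=-\omega\ln r-(1-\omega)\ln(1-r)$. The environment is \emph{static} if all the $C_t$ are equal, and \emph{dynamic} if they form an arbitrary sequence. A \emph{prior-aware} aggregator is told $\mu_t$ before he forecasts, and a \emph{prior-ignorant} one is not.

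\begin{definition}
The \emph{regret} in $T$ periods is $\sum_{t\le T}\E[l(r_t,\omega_t)-l(r_t^*,\omega_t)]$. Given $G$, $O$ and $A_1,\dots,A_n$, optimal aggregation is \emph{learnable} if some algorithm has regret $o(T)$, uniformly over all structures on $G$ (in a dynamic environment, over all sequences of them).
\end{definition}

\section{Results}

\subsection{Arbitrary Panels}

The following example shows that injectivity of the evidence matrix no longer suffices.

\begin{example}\label{ex}
Three signals form a chain $1\to2\to3$, the state is a parent of each, and $O=V$. For the panel $\{1,2\},\{2,3\},\{2\}$, the Markov property gives
\[
\Lf_{V}=\Lf_{\{1,2\}}+\Lf_{\{2,3\}}-\Lf_{\{2\}}.
\]
The panel $\{1,2\},\{2,3\},\{1,3\}$ also has an invertible evidence matrix, and every pair of signals is seen by some expert. Nevertheless, we will see that its optimal aggregation is not learnable.
\end{example}

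\begin{definition}\label{def:block}
Let $B\subseteq V$. Restrict $G$ to the nodes of $B\cup\{\omega\}$ and their ancestors. Call a remaining node \emph{hidden} if it is not in $B\cup\{\omega\}$, and keep only the edges that leave hidden nodes. A \emph{block} of $B$ is a pair $\beta=(\Delta,H)$, where $\Delta$ is a connected component of the resulting graph (ignoring directions) and $H$ is the set of its hidden nodes. The block is \emph{active} if $\Delta$ contains $\omega$ or a child of $\omega$. We denote by $b(B)$ the $0/1$ vector, indexed by pairs $(\Delta,H)$, that marks the active blocks of $B$.
\end{definition}

Consider the two span conditions
\begin{align}
b(O)&\in\spn\{b(A_0),b(A_1),\dots,b(A_n)\},\tag{S}\label{S}\\
b(O)&\in\spn\{b(A_1),\dots,b(A_n)\}.\tag{S$^+$}\label{S+}
\end{align}
Each set has at most $m+1$ blocks, so both can be checked in polynomial time.

\begin{theorem}\label{th:pos}
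If \eqref{S} holds, then optimal aggregation is learnable by a prior-ignorant aggregator in a static environment, and by a prior-aware aggregator in a dynamic one. If \eqref{S+} holds, it is also learnable by a prior-ignorant aggregator in a dynamic environment. In all cases the regret is $O(n^2\ln(n+1)+n\ln T)$, and the algorithm depends only on $n$ and $T$.
\end{theorem}

\begin{theorem}\label{th:neg}
\begin{enumerate}
\item[(i)] If \eqref{S} fails, then some full-support structure on $G$ has two signal profiles with the same reports and different optimal forecasts. Hence optimal aggregation is not learnable, even by a prior-aware aggregator in a static environment.
\item[(ii)] If \eqref{S+} fails, then two such profiles exist in two possibly different full-support structures on $G$. Moreover, optimal aggregation is not learnable by a prior-ignorant aggregator in a dynamic environment.
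\end{enumerate}
\end{theorem}

In the second panel of Example \ref{ex}, only the second expert has the block $(\{1,2\},\{1\})$, and only the third has $(\{2,3\},\{2\})$. Both must get weight zero, and so \eqref{S} fails.

\begin{remark}
For independent signals all blocks are singletons, and \eqref{S} says that the all-ones vector lies in the row space of the evidence matrix. This includes the non-injective case that is left open in a footnote of the arXiv version of \cite{BG}.
\end{remark}

\subsection{Typical Panels}\label{sec:typ}

From now on $O=V$. Fix $p\in(0,1)$ and put $q=1-p$. Let $A_1,A_2,\dots$ be independent random sets, each containing every signal independently with probability $p$. Let $n^*$ be the least $n$ for which \eqref{S} holds. For independent signals $n^*=O(m)$ with high probability, since a random row escapes any given proper subspace of $\R^m$ with probability at least $\min(p,q)$.

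The \emph{grid network} has $V=[L]^2$ and $m=L^2$. The state has no parents. The parents of $(x,y)$ are $\omega$ and those of $(x-1,y),(x,y-1)$ that lie in $V$.

In any network, call two signals \emph{neighbors} if they belong to a common family. On the grid, neighbors differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$. These steps make $\Z^2$ the triangular lattice. For a finite connected set $Q$ in this lattice, let $\partial Q$ be the set of sites outside $Q$ that have a neighbor in $Q$. Define
\[
\pi(Q)=q^{|Q|}p^{|\partial Q|},\qquad
\gamma(p)=\inf\Big\{a>0:\sum_{Q\ni0}\pi(Q)^a<\infty\Big\}.
\]
For $p>\frac12$ we have $0<\gamma(p)<1$ (Lemma \ref{lem:rare}), and we put $\alpha(p)=1/(1-\gamma(p))$.

\begin{theorem}\label{th:grid}
On the grid network, with probability tending to $1$ as $m\to\infty$,
\[
n^*=\begin{cases}
m^{\alpha(p)+o(1)}&\text{if }p>\frac12,\\
\exp\big(m^{91/187+o(1)}\big)&\text{if }p=\frac12,\\
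\exp\big(\Theta(m^{2/3})\big)&\text{if }p<\frac12.
\end{cases}
\]
The same holds if $n^*$ is defined by \eqref{S+}.
\end{theorem}

Theorem \ref{th:neg} gives a positive regret per period, but that regret could vanish as the network grows. For $p<\frac12$ it does not.

\begin{theorem}\label{th:const}
For every $p<\frac12$ there is $c>0$ such that the following holds on the grid network. If $n\le\exp(cm^{2/3})$, then with probability tending to $1$ there is a static structure, with prior $\frac12$, in which every aggregator has expected regret at least $c$ in every period. This holds even if he knows the structure and the panel.
\end{theorem}

\begin{remark}
A polynomial upper bound holds well beyond the grid. Suppose that every signal has at most $D$ neighbors, where $D\ge2$ is fixed and $q(D-1)<1$. By comparison with a subcritical branching process, all connected unseen sets of an expert have size $O(\ln m)$ with high probability. Lemma \ref{lem:small} then gives $n^*\le m^{O(1)}$. For a Markov chain of signals this applies to every $p$.
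\end{remark}

\begin{remark}
As in \cite{BG}, the negative results concern the worst structure for the given panel. Our constructions use finite but large sets of signal values. We make no claim about the thresholds when all signals are required to be binary.
\end{remark}

\section{Proofs}

We first prove the characterization, and then the results on the grid. In the latter, constants may depend on $p$, and $m$ is taken to be large.

\subsection{Translation of the problem to blocks}

For a block $\beta=(\Delta,H)$ let
\[
\Psi_\beta(\omega,s)=\sum_{x_H}\ \prod_{v\in\Delta}\theta_v .
\]
The sum is over all values of the signals in $H$, while every other node keeps its value in $(\omega,s)$. This function depends on $\beta$, but not on the set $B$ that produced it.

To compute $\Pro(\omega,s_B)$, first sum out the nodes that were removed in Definition \ref{def:block}; their factors sum to $1$. A hidden node occurs only in its own factor and in those of its remaining children, and all of these lie in its block. Hence $\Pro(\omega,s_B)$ is the product of $\Psi_\beta(\omega,s)$ over the blocks of $B$. Inactive blocks do not involve $\omega$. Therefore, whenever $0<F_B<1$,
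\begin{equation}\label{eq:lin}
\Lf_B=b(B)\cdot y(s),\qquad\text{where } y_\beta(s)=\ln\frac{\Psi_\beta(1,s)}{\Psi_\beta(0,s)}.
\end{equation}
The empty set has a single block, which consists of $\omega$ and its ancestors. We denote it by $\beta_0$. Its term $y_{\beta_0}$ is the log-odds $\tilde\mu$ of the prior.

\subsection{Proof of Theorem \ref{th:pos}}

Let $T\ge3$. Write $b(O)=\sum_{i=0}^nh_ib(A_i)$, with $h_0=0$ under \eqref{S+}. We may take the nonzero $h_i$ to solve a nonsingular $0/1$ system of order at most $n+1$. By Cramer's rule, $|h_i|\le W:=(n+1)!$. If all reports lie in $(0,1)$, then $y_\beta$ is finite for all active blocks of $A_0,\dots,A_n$, and these include the active blocks of $O$. So $\Lf_O=\sum_ih_i\Lf_{A_i}$.

Call a period \emph{extreme} if some report, or the prior when it is disclosed, lies outside $[1/T,1-1/T]$. In such a period the aggregator takes the first such number and announces the nearer of $1/T$ and $1-1/T$. A Bayesian posterior is extreme and on the wrong side with probability at most $1/T$. Hence the total expected loss in extreme periods is at most $(n+1)\ln T+2$.

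In any other period let $x=(x_0,\Lf_{A_1},\dots,\Lf_{A_n})$. Here $x_0=\tilde\mu_t$ if the prior is disclosed, and $x_0=2\ln T$ otherwise. Let $\mathcal H$ consist of the points of $[-W,W]^{n+1}$ whose coordinates are multiples of $1/T$. Each $g\in\mathcal H$ recommends the forecast with log-odds $g\cdot x$. The aggregator averages these forecasts, weighting each $g$ by the probability that it gave to the outcomes of the earlier non-extreme periods.

The probability that he gives to the whole sequence of these outcomes is the average of the probabilities given by the points of $\mathcal H$. So his loss exceeds that of any $g\in\mathcal H$ by at most $\ln|\mathcal H|=(n+1)\ln(2WT+1)$. The loss is $1$-Lipschitz in the log-odds, so rounding a point of the cube to $\mathcal H$ costs at most $2(n+1)\ln T$ in total.

In the two dynamic cases, $h$ itself recommends $r^*$. In the static case we replace $h_0$ by $h_0\tilde\mu/(2\ln T)$, which lies in $[-W,W]$ if $|\tilde\mu|\le2\ln T$. If $|\tilde\mu|>2\ln T$, then $\min(\mu,1-\mu)<T^{-2}$. Markov's inequality, applied to the first report or its complement, shows that the expected number of non-extreme periods is then at most $1$. In that case we compare with $g=0$. \qed

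\medskip
This mixture is not efficient as stated. If a bound $\|h\|_2\le W'$ is known, one can instead run online gradient descent on $x$, as in \cite{BG}. This takes $O(n)$ operations per period and has regret $\tilde O(W'\sqrt{nT}+n)$.

\subsection{Proof of Theorem \ref{th:neg}}

Let $\cB$ be the set of all active blocks, of all sets $B$, other than $\beta_0$. The main step is that their terms satisfy no relation.

\begin{lemma}\label{lem:free}
For every $u\in\R^{\cB}$ there are $\lambda>0$, a full-support structure on $G$, and profiles $s,s'$ such that $y_\beta(s)-y_\beta(s')=\lambda u_\beta$ for all $\beta\in\cB$.
\end{lemma}

\begin{proof}
\emph{Step 1: irreducible polynomials.} For each node $v$ introduce a group of variables $w_v(x)$, indexed by $x\in\{0,1\}^{\fa(v)}$. For $\beta=(\Delta,H)\in\cB$ let
\[
\psi_\beta(w)=\sum_{x\in\{0,1\}^H}\ \prod_{v\in\Delta}w_v(x_{\fa(v)}),
\]
where $x$ is extended by $0$ outside $H$. The variables that occur in $\psi_\beta$ determine $\Delta$ and $H$, so no two of these polynomials are proportional.

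Each $\psi_\beta$ is irreducible. Indeed, it is homogeneous of degree one in each group $w_v$ with $v\in\Delta$. A nontrivial factorization would therefore split $\Delta$ into two nonempty parts, each factor using the groups of one part. Since $\Delta$ is connected, some edge $v\to v'$ with $v\in H$ joins the parts. Multiply the first part of the monomial of $x\equiv0$ by the second part of the monomial of $x\equiv1$. The product would occur in $\psi_\beta$. But it gives different values to $x_v$ in $w_v$ and in $w_{v'}$, which no monomial of $\psi_\beta$ does.

\emph{Step 2: an invertible Jacobian.} Call a variable \emph{free} if it belongs to the group of $\omega$ or of a child of $\omega$. We claim that the vectors $(\partial_\xi\ln\psi_\beta(w))_{\beta\in\cB}$, for positive $w$ and free $\xi$, span $\R^{\cB}$. Suppose that $c\ne0$ is orthogonal to all of them. Choose $\beta$ with $c_\beta\ne0$. Since $\beta$ is active, some free $\xi$ occurs in $\psi_\beta$. Clearing denominators in $\sum_{\beta'}c_{\beta'}\partial_\xi\psi_{\beta'}/\psi_{\beta'}=0$ shows that $\psi_\beta$ divides $\partial_\xi\psi_\beta\prod_{\beta'\ne\beta}\psi_{\beta'}$. This contradicts Step 1 and unique factorization.

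Let $N=|\cB|$, and choose pairs $(w^1,\xi_1),\dots,(w^N,\xi_N)$ whose vectors form a basis. For $t\in\R^N$ near $0$, let $w^{k,t}$ be $w^k$ with $t_k$ added to the coordinate $\xi_k$. Let $X=\{0,1\}^N$. For $x=(x^1,\dots,x^N)\in X^{\fa(v)}$ put $W^t_v(x)=\prod_kw_v^{k,t}(x^k)$. Then
\[
g_\beta(t):=\sum_{x\in X^H}\prod_{v\in\Delta}W_v^t(x_{\fa(v)})=\prod_{k=1}^N\psi_\beta(w^{k,t}).
\]
Hence $t\mapsto(\ln g_\beta(t))_{\beta\in\cB}$ has an invertible Jacobian at $0$.

\emph{Step 3: the structure.} Each signal takes values in $(X\times\{\red,\blue\})\cup\{*\}$. Fix a small $\kappa>0$. A signal $v$ can take a colored value only if all the signals among its parents have that same color. The probability of such a value is $\kappa W^t_v(x_{\fa(v)})$ if the color is red and $\omega=1$, and it is $\kappa W_v^0(x_{\fa(v)})$ otherwise. The remaining probability goes to $*$. This respects $G$, because $W_v^t=W_v^0$ when $v$ is not a child of $\omega$. Finally, mix each of these conditional distributions with the uniform one, giving the latter weight $\epsilon$.

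Given its parents, let $\omega=1$ with probability $\epsilon(\phi+\epsilon)$. Here $\phi=W^t_\omega$ if all the parents are red, $\phi=W^0_\omega$ if all are blue, and $\phi=0$ otherwise. If $\omega$ has no parents, take $\phi=1$; in that case $\omega$ belongs to no block of $\cB$. For small $\epsilon>0$ the structure has full support.

Let $s$ and $s'$ be the profiles in which all signals equal $(0,\red)$ and $(0,\blue)$ respectively. Put $\Phi_\beta(t,\epsilon)=y_\beta(s)-y_\beta(s')$. If $\omega\in\Delta$, we cancel the common factor $\epsilon$ from $\Psi_\beta(1,s)$ and $\Psi_\beta(1,s')$. The four sums that define $\Phi_\beta$ are then polynomials in $(t,\epsilon)$. We evaluate them at $\epsilon=0$.

The two sums with $\omega=0$ are positive, and they are equal by the symmetry between the colors. Consider a nonzero term of a sum with $\omega=1$. Every node of $H$ has a directed path through $H$ to a node of $\Delta\setminus H$. A value $*$ would propagate along this path and make the last factor zero. So no node of $H$ equals $*$, and each family $\fa(v)$ with $v\in\Delta$ has a single color. Since $\Delta$ is connected, this color is common to all these families.

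One of these families contains a signal outside $H$. Otherwise $\Delta$ would be closed under parents and $\Delta\setminus H$ would be $\{\omega\}$, which means $\beta=\beta_0$. So the common color is that of the profile. The two sums with $\omega=1$ are therefore $g_\beta(t)$ and $g_\beta(0)$, each multiplied by the same power of $\kappa$.

It follows that $\Phi$ is smooth near $(0,0)$ and that $\Phi(t,0)=\ln g(t)-\ln g(0)$. Also $\Phi(0,\epsilon)=0$, again by symmetry. For a small fixed $\epsilon>0$, the Jacobian in $t$ is still invertible at $t=0$. By the inverse function theorem, $\Phi(\cdot,\epsilon)$ takes the value $\lambda u$ for all small $\lambda$.
\end{proof}

If \eqref{S} fails, some $u$ is orthogonal to $b(A_0),\dots,b(A_n)$ but not to $b(O)$. In particular $u_{\beta_0}=0$. By \eqref{eq:lin}, the profiles of Lemma \ref{lem:free} have equal reports and different optimal forecasts. Both have positive probability and the loss is strictly proper. So the regret in every period is at least a fixed positive number. This proves (i).

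For (ii), add a new signal $v_0$ that is a parent of all the other nodes, including $\omega$. Add $v_0$ to $O$ and to $A_1,\dots,A_n$. The active blocks of these sets do not change. The new block of the empty set has $v_0$ hidden, so it differs from all of them. Thus if \eqref{S+} fails for $G$, then \eqref{S} fails for the new network, and we may take the structure given by (i).

Conditioning on a value of $v_0$ yields a full-support structure on $G$, with the same reports and optimal forecasts. This proves the first claim. Now choose each $C_t$ by drawing $v_0$ independently. A prior-ignorant aggregator then faces exactly the static problem of (i). His expected regret is $\Omega(T)$, and so it is $\Omega(T)$ for some fixed sequence $(C_t)_{t\le T}$. \qed

\subsection{Proof of Theorem \ref{th:grid}}

We extend each random set to the whole lattice whenever convenient. Let $\Lambda_\ell=[-\ell,\ell]^2\cap\Z^2$. We use the following facts about site percolation on the triangular lattice, in which sites are open independently with probability $z$. Distances are in the maximum norm.

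\begin{itemize}
\item[(P1)] If $z<\frac12$, there is $c>0$ such that, for all $k\ge1$, the open cluster of a given site has at least $k$ sites with probability at most $e^{-ck}$ \cite{Kesten,BR}.
\item[(P2)] If $z=\frac12$, the probability that $\Lambda_{2\ell}\setminus\Lambda_\ell$ contains an open circuit around $\Lambda_\ell$ is bounded below by a positive constant (the Russo--Seymour--Welsh estimate; see \cite{Kesten,BR}).
\item[(P3)] If $z=\frac12$, the probability $\mathrm{arm}(\ell)$ of an open path from a given site to distance $\ell$ is $\ell^{-5/48+o(1)}$ \cite{LSW}.
\end{itemize}
We also use Harris's inequality, which says that increasing events are positively correlated. The next three lemmas are proved in Appendix \ref{ap}. They concern one random expert.

\begin{lemma}\label{lem:rare}
Let $p>\frac12$. Then $0<\gamma(p)<1$. Fix $0<a<\gamma(p)$. For every $n\ge2$ there is a collection of connected sets $Q\ni0$, each with $O(\ln n)$ sites and $\pi(Q)\le\frac1{2n}$, whose values $\pi(Q)$ sum to $\Omega(n^{a-1})$.
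\end{lemma}

\begin{lemma}\label{lem:crit}
Let $p=\frac12$, and let $X_\ell$ be the largest size of a connected unseen subset of $\Lambda_{2\ell}$. Then $\E X_\ell\ge\ell^{91/48-o(1)}$ and $\E X_\ell^2\le\ell^{91/24+o(1)}$.
\end{lemma}

\begin{lemma}\label{lem:super}
Let $p<\frac12$. There are $c_1,c_2\in(0,1)$ such that, for large $\ell$, an $\ell\times\ell$ square contains a connected unseen set of at least $c_1\ell^2$ sites with probability at least $1-e^{-c_2\ell}$.
\end{lemma}

\subsubsection{Upper bounds}

A \emph{blind spot} of $B$ is a connected component of $V\setminus B$ under the neighbor relation. A \emph{test function} is a function of the form
\[
f(B)=1+\sum_{Q\text{ a blind spot of }B}c_Q,
\]
with arbitrary real coefficients $c_Q$. Inside a probability, $B$ denotes the set seen by a random expert. The first two lemmas below hold for every network.

\begin{lemma}\label{lem:rank}
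Let $\cG$ be a collection of subsets of $V$, and suppose that $\Pro(B\in\cG,\ f(B)\ne0)\ge\delta$ for every test function $f$. Let $D_n$ be the number of distinct blind spots of those sets $A_1,\dots,A_n$ that lie in $\cG$. Then \eqref{S+} fails with probability at most $(1+\E D_n)/(\delta n)$.
\end{lemma}

\begin{proof}
Each factor $\theta_v$ involves at most one blind spot of $B$. Hence, in a full-support structure,
\[
\frac{\Pro(\omega,s_B)}{\Pro(\omega,s)}=\prod_Q\frac{\Pro(\omega,s_{V\setminus Q})}{\Pro(\omega,s)},
\qquad\text{and so}\qquad
\Lf_B=\Lf_V+\sum_Q\big(\Lf_{V\setminus Q}-\Lf_V\big),
\]
where $Q$ ranges over the blind spots of $B$. Put $\chi(B)=e_*+\sum_Qe_Q$, where $e_*$ and the $e_Q$ are formal basis vectors. If $e_*=\sum_{i\ge1}h_i\chi(A_i)$, then $\Lf_V=\sum_{i\ge1}h_i\Lf_{A_i}$ in every full-support structure. By Theorem \ref{th:neg}(ii), condition \eqref{S+} then holds.

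Let $\mathcal L_k$ be the span of the vectors $\chi(A_i)$ with $1\le i\le k$ and $A_i\in\cG$. If $e_*\notin\mathcal L_k$, some linear functional vanishes on $\mathcal L_k$ and equals $1$ at $e_*$. Its composition with $\chi$ is a test function. So the next expert increases the dimension with conditional probability at least $\delta$. Therefore
\[
1+\E D_n\ge\E\dim\mathcal L_n\ge\delta\sum_{k<n}\Pro(e_*\notin\mathcal L_k)\ge\delta n\,\Pro(e_*\notin\mathcal L_n).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:small}
Suppose that every signal has at most $D$ neighbors, with $D\ge2$. Let $\rho(k)$ be the probability that all blind spots of $B$ have size at most $k$. Then \eqref{S+} fails with probability at most $(1+mD^{2k})^2/(np^k\rho(k))$.
\end{lemma}

\begin{proof}
A connected set of size $j$ is traced by a walk of length $2(j-1)$ around a spanning tree. So at most $D^{2k}$ connected sets of size at most $k$ contain a given signal. Let $\cG$ be the event that defines $\rho(k)$. Then $D_n\le mD^{2k}$.

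Fix a test function $f$ and $B\in\cG$. For a blind spot $Q$ of $B$ we have $f(B)-f(B\cup Q)=c_Q$. So $f$ cannot vanish both at $B$ and at all the sets $B\cup Q$, since this would give $f(B)=1$. Map $B$ to one of these sets at which $f\ne0$. The image lies in $\cG$, its probability is at least $p^k$ times that of $B$, and it has at most $1+mD^{2k}$ preimages. Apply Lemma \ref{lem:rank} with $\delta=p^k\rho(k)/(1+mD^{2k})$.
\end{proof}

On the grid $D=6$. So for any choice of $k=k(m)$, with high probability,
\begin{equation}\label{eq:up}
\ln n^*=O\big(\ln m+k+\ln(1/\rho(k))\big).
\end{equation}

\noindent\textbf{The case $p<\frac12$.} Let $\ell=\lceil m^{1/3}\rceil$. If an expert sees every site that has a coordinate divisible by $\ell$, then her blind spots have size at most $\ell^2$. Thus $\rho(\ell^2)\ge p^{2m/\ell}$, and \eqref{eq:up} gives $\ln n^*=O(m^{2/3})$.

\medskip
\noindent\textbf{The case $p=\frac12$.} Let $\ell=\lceil m^{48/187}\rceil$ and $k=\lceil(2\E X_\ell^2)^{1/2}\rceil$. Cover $V$ by $O(m/\ell^2)$ translates of $\Lambda_\ell$. For each translate consider two events: there is a seen circuit as in (P2), and the concentric translate of $\Lambda_{2\ell}$ contains no connected unseen set larger than $k$. These events are increasing in the seen set. Their probabilities are bounded below, by (P2) and by Markov's inequality.

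If all of them occur, every blind spot has size at most $k$. Harris's inequality therefore gives $\rho(k)\ge e^{-O(m/\ell^2)}$. By Lemma \ref{lem:crit}, both $k$ and $m/\ell^2$ are at most $m^{91/187+o(1)}$. The upper bound follows from \eqref{eq:up}.

\medskip
\noindent\textbf{The case $p>\frac12$.} Here \eqref{eq:up} gives a polynomial bound, but it does not identify the exponent. For that we need a much better value of $\delta$.

\begin{lemma}\label{lem:anti}
Let $p>\frac12$. There is $C$ such that, for large $m$, every test function on the grid satisfies $\Pro(f(B)\ne0)\ge(\ln m)^{-C}$.
\end{lemma}

\begin{proof}
Take $c$ from (P1), with the unseen sites as the open ones. Let $K=\lceil2c^{-1}\ln m\rceil$ and $k=\lceil2c^{-1}\ln K\rceil$. Put $\eta=\Pro(f(B)\ne0)$. Since $k=O(\ln\ln m)$, it suffices to derive a contradiction from $\eta<q^{7k}$. Write $\bar Q=(Q\cup\partial Q)\cap V$, so that $|\bar Q|\le7|Q|$.

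\emph{Small sets have zero coefficients.} Let $Q$ be connected with $|Q|\le k$, and condition on $B$ outside $\bar Q$. Compare the configuration in which all of $\bar Q$ is seen with the one in which its unseen part is exactly $Q$. Each has conditional probability at least $q^{7k}$, and their values of $f$ differ by $c_Q$. Hence $c_Q=0$.

\emph{Nonzero coefficients are rarely met.} Call $Q$ \emph{marked} if $c_Q\ne0$ and $|Q|\le K$. Let $N(B)$ count the marked blind spots of $B$, and let $\lambda=\E N$. We show that $\lambda\le16\eta$, and may assume $\lambda>0$.

Draw a marked set $Q$ with probability proportional to the probability that it is a blind spot. Draw $B$ independently, and change it on $\bar Q$ so that $Q$ becomes a blind spot. The resulting set $B'$ has density $N/\lambda$ with respect to the law of $B$.

Let $Z$ count the sites of $\bar Q$ that lie in a blind spot of $B$ of size greater than $k$. By (P1), $\E Z\le7Ke^{-ck}\le7/K$. The blind spots of $B$ that avoid $\bar Q$ are still blind spots of $B'$. Every other blind spot of $B'$, apart from $Q$, is a piece of a blind spot of $B$, and is adjacent to a site of that blind spot in $\bar Q$. Since small sets have zero coefficients, we obtain
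\[
N(B')\le1+N(B)+6Z,\qquad\text{and}\qquad f(B')=f(B)+c_Q\ \text{ if }Z=0.
\]
For large $m$, the first relation gives $\E N^2=\lambda\,\E N(B')\le\lambda(2+\lambda)$. The second gives $\Pro(f(B')\ne0)\ge1-\eta-7/K\ge\frac12$. By the Cauchy--Schwarz inequality,
\[
\lambda/2\le\E\big[N\mathbf 1_{f\ne0}\big]\le\sqrt{\eta\lambda(2+\lambda)}.
\]
As $\eta\le\frac18$, this yields $\lambda\le16\eta$.

\emph{Conclusion.} By (P1), a blind spot larger than $K$ exists with probability at most $1/m$. If there is no such blind spot and $N=0$, then $f=1$. So $\eta\ge1-16\eta-1/m$, which is impossible for large $m$.
\end{proof}

Fix $\gamma(p)<a<1$. The blind spot that contains a site $v$ is determined by the unseen cluster of $v$ in the whole lattice. This cluster is almost surely finite, and it equals a given $Q\ni v$ with probability $\pi(Q)$. Hence, with $\cG$ the collection of all sets,
\[
\E D_n\le m\sum_{Q\ni0}\min\{1,n\pi(Q)\}\le mn^a\sum_{Q\ni0}\pi(Q)^a=O(mn^a).
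\]
By Lemmas \ref{lem:rank} and \ref{lem:anti}, \eqref{S+} fails with probability $O(mn^{a-1}(\ln m)^C)$. For $n=\lceil m^{\alpha(p)+\epsilon}\rceil$ this tends to $0$, provided that $a$ is close enough to $\gamma(p)$.

\subsubsection{Lower bounds}\label{sec:low}

On the grid every block is active. Call a block of an expert \emph{private} if its hidden part is nonempty and no other expert has it. The blocks of $V$ and of $\emptyset$ have no hidden nodes. So an expert with a private block gets weight zero in \eqref{S}. Since $b(V)$ is not a multiple of $b(\emptyset)$, \emph{condition \eqref{S} fails if every expert has a private block}.

Let $U=[\lfloor L/2\rfloor]^2$. Call an expert \emph{regular} if she sees a site whose coordinates both exceed $L/2$. Such a site is a descendant of all of $U$. All experts are regular, except with probability at most $nq^{m/4}$.

The hidden part of any block is a connected unseen set. Conversely, any two neighbors in $U$ belong to the family of a site of $U$. So, for a regular expert, every connected unseen subset of $U$ lies in the hidden part of a single block. In particular, if $Q\cup\partial Q\subseteq U$, then $Q$ is a blind spot of a regular expert if and only if it is the hidden part of one of her blocks.

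\medskip
\noindent\textbf{The case $p>\frac12$.} Let $n=\lfloor m^{\alpha(p)-\epsilon}\rfloor$ with $0<\epsilon<1$. Choose $0<a<\gamma(p)$ so close to $\gamma(p)$ that $mn^{a-1}$ is at least a positive power of $m$. Place $\Omega(m/\ln^2m)$ disjoint squares in $U$. Take them large enough to contain every set of Lemma \ref{lem:rare}, together with its boundary, when the origin is moved to the center.

Fix an expert $i$ and a square. Consider the event that one of these translated sets is a blind spot of $i$ and of no other expert. Two distinct sets that contain the center cannot both be blind spots of $i$. So the event has probability at least $\sum_Q\pi(Q)(1-n\pi(Q))=\Omega(n^{a-1})$. These events are independent across squares. Hence the probability that some expert lacks a private block is at most
\[
nq^{m/4}+n\exp\big(-\Omega(mn^{a-1}/\ln^2m)\big)\to0.
\]

\noindent\textbf{The case $p=\frac12$.} Let $\ell=\lceil m^{48/187}\rceil$ and $k=\frac12\E X_\ell\ge m^{91/187-o(1)}$. Lemma \ref{lem:crit} and the Paley--Zygmund inequality give $\Pro(X_\ell\ge k)\ge\ell^{-o(1)}$. The set $U$ contains $\Omega(m/\ell^2)$ disjoint translates of $\Lambda_{2\ell}$. So an expert has a connected unseen subset of $U$ of size at least $k$, except with probability $\exp(-m^{91/187-o(1)})$.

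Choose one such set as a function of her own evidence. If she is regular, it lies in one of her blocks. Another expert can have that block only if she sees none of the set, which has probability at most $2^{-k}$. Thus \eqref{S} holds with probability at most
\[
n2^{-m/4}+n\exp(-m^{91/187-o(1)})+n^22^{-k}.
\]
This tends to $0$ for $n\le\exp(m^{91/187-\epsilon})$.

\medskip
\noindent\textbf{The case $p<\frac12$.} The lower bound follows from Theorem \ref{th:pos} together with Theorem \ref{th:const}, which is proved next.

The upper bounds were proved for \eqref{S+} and the lower bounds for \eqref{S}, so both definitions of $n^*$ are covered. \qed

\subsection{Proof of Theorem \ref{th:const}}

\subsubsection{The panel}
Let $\ell=\lceil m^{1/3}\rceil$, and place $J=\Theta(m^{1/3})$ disjoint $\ell\times\ell$ squares in $U$. Call a square \emph{good} for an expert if it contains an unseen set as in Lemma \ref{lem:super}. In each good square choose one such set, as a function of her own evidence. Except with probability
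\[
nq^{m/4}+n2^Je^{-c_2\ell J/2}+n^2Jq^{c_1\ell^2},
\]
all experts are regular, at least half of the squares are good for each expert, and each chosen set contains a site seen by every other expert (possibly a different site for each). The displayed bound tends to $0$ if $n\le\exp(cm^{2/3})$ and $c$ is small.

Fix such a panel. Put $d=|U|$ and $k=\lfloor c_1\ell^2J/2\rfloor$, so that $k\le d/2$ and $d/k=O(1)$. For each expert $i$, pick a set $E_i$ of exactly $k$ sites from her chosen sets. For $v\in E_i$, let $K_{i,v}$ be her chosen set that contains $v$. It is a connected subset of $U$ that is disjoint from $A_i$ and meets $A_j$ for every other expert $j$.

\subsubsection{The structure}
Let $M=\lceil\sqrt d\rceil$. We define a \emph{message} $x_v\in\{1,\dots,M-1\}$ for each $v\in U$, and one more message $x_0\in\{-1,1\}$. Let $\nu$ be the product distribution under which $x_0$ is uniform and $\nu(x_v=j)=\frac2M\sin^2(\pi j/M)$. Put
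\[
Y_0=\frac{d-k}{2k}\,x_0,\qquad Y_v=\frac{x_v-M/2}{k},\qquad Y=Y_0+\sum_{v\in U}Y_v .
\]
Under $\nu$ the summands are independent and symmetric. The squares of their largest values sum to at most $\Sigma=(d^2+dM^2)/(4k^2)=O(1)$. Therefore $\E_\nu Y^2\le\Sigma$, and
\[
Z:=\E_\nu e^{Y/2}=\E_\nu e^{-Y/2}\le e^{\Sigma/8}.
\]
Let the prior be $\frac12$, and let the messages have distribution $\nu(x)e^{(\omega-1/2)Y(x)}/Z$ given $\omega$. They are conditionally independent, and their log-likelihood ratios are $Y_0$ and the $Y_v$. Their unconditional distribution satisfies $\Pro(x)\ge\nu(x)/Z$.

We now encode the messages in the signals. To \emph{publish} a value at a site means to include it in the signal of that site. Every site copies all the published values held by its parents. So a regular expert sees everything that is published in $U$.

\begin{itemize}
\item The site $(1,1)$ draws $x_0$ and publishes it.
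\item For every pair $(i,v)$ with $v\in E_i$, each site $u\in K_{i,v}$ draws an independent uniform key $\xi^{i,v}_u\in\Z/M\Z$. The key is part of the signal of $u$, but it is not copied.
\item For every two neighbors $u,u'\in K_{i,v}$, the difference $\xi^{i,v}_u-\xi^{i,v}_{u'}$ is published at a site of $U$ whose family contains both.
\item Each site $v\in U$ draws $x_v$, and publishes $x_v+\sum_{i:\,v\in E_i}\xi_v^{i,v}$ modulo $M$.
\end{itemize}
Each signal is a function of its parents and of fresh randomness, so this is a structure on the grid network.

Since $K_{i,v}$ is connected, the published differences together with any one key on $K_{i,v}$ determine all its keys. The differences alone are independent of $\xi_v^{i,v}$. Thus the information of expert $j$ is equivalent to two lists. The first consists of $x_0$ and the messages $x_v$ with $v\notin E_j$. The second consists of the differences, the keys $\xi_v^{i,v}$ with $i\ne j$, and the sums $x_v+\xi_v^{j,v}$ for $v\in E_j$. The second list is independent of $(\omega,x)$. An observer of all the signals recovers all the messages. Hence
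\begin{equation}\label{eq:hide}
\Lf_{A_j}=Y_0+\sum_{v\in U\setminus E_j}Y_v,\qquad\Lf_V=Y.
\end{equation}

\subsubsection{The regret}
Pair each $x$ that has $x_0=1$ with the vector $x'$ given by $x'_0=-1$ and $x'_v=x_v+1$ for all $v\in U$. We set $\nu(x')=0$ if some coordinate reaches $M$. Passing from $x$ to $x'$ lowers $Y_0$ by $(d-k)/k$ and raises each $Y_v$ by $1/k$. By \eqref{eq:hide}, \emph{no report changes, while $Y$ increases by $1$}.

The identity $\frac2M\sum_{j=0}^{M-1}\sin\frac{\pi j}M\sin\frac{\pi(j+1)}M=\cos\frac\pi M$ gives
\[
\sum_{\text{pairs}}\sqrt{\nu(x)\nu(x')}=\tfrac12\cos^d(\pi/M)=\Omega(1).
\]
The pairs are disjoint, so $\sum\max\{\nu(x),\nu(x')\}\le1$. By the Cauchy--Schwarz inequality, $\sum\min\{\nu(x),\nu(x')\}=\Omega(1)$. By Chebyshev's inequality, this remains true if we keep only the pairs with $|Y(x)|\le C$, for a large constant $C$.

The history is independent of the current draw, so we may condition on it and on the aggregator's own randomness. He then makes the same forecast $r$ at $x$ and at $x'$. By Pinsker's inequality, his conditional regret at $x$ is at least $2(r-r^*(x))^2$. So a pair contributes at least
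\[
Z^{-1}\min\{\nu(x),\nu(x')\}\,\big(r^*(x')-r^*(x)\big)^2
\]
to the regret of the period. When $|Y(x)|\le C$, the last factor is bounded below by a positive constant. Summing over these pairs completes the proof. \qed

\appendix

\section{Proof of the Lemmas on Unseen Clusters}\label{ap}

\begin{proof}[Proof of Lemma \ref{lem:rare}]
The number of connected sets of size $k$ that contain $0$ lies between $2^{k-1}$ and $36^k$. Each has $\pi(Q)\ge(qp^6)^k$. So the series that defines $\gamma$ diverges for small exponents, and $\gamma>0$. For $0<a<1$, H\"older's inequality and (P1) give
\[
\sum_{Q\ni0,\ |Q|=k}\pi(Q)^a\le36^{k(1-a)}e^{-cka}.
\]
This is summable when $a$ is close to $1$, so $\gamma<1$.

Now let $0<a<a'<\gamma$. Let $N_{k,j}$ count the connected sets with $|Q|=k$ and $|\partial Q|=j$, up to translation. We have $\sum_{k,j}kN_{k,j}(q^kp^j)^{a'}=\infty$, whereas $\sum_{k,j}k(q^kp^j)^{a'-a}<\infty$. So $N_{k,j}(q^kp^j)^a$ is unbounded. Put $C=q^{-3}p^{-18}$. Fix $k$ and $j$ such that $N=N_{k,j}$ and $\pi_0=q^kp^j$ satisfy $N\pi_0^a\ge C^2$ and $C\pi_0<1$.

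Order the sites lexicographically. Given a sequence $Q_1,\dots,Q_t$ of these $N$ shapes, put the first site of $Q_1$ at the origin. Put the first site of $Q_{i+1}$ four steps to the right of the last site of $Q_i$, and add the three sites in between. The result is a connected set $Q$ of size $tk+3(t-1)$. Reading its sites in order recovers the sequence, so we obtain $N^t$ distinct sets.

The sets $Q_i\cup\partial Q_i$ occupy disjoint columns. Hence $tj-3t\le|\partial Q|\le tj+18t$, and
\[
(\pi_0/C)^t\le\pi(Q)\le(C\pi_0)^t.
\]
Take the least $t$ with $(C\pi_0)^t\le\frac1{2n}$. Then $t=O(\ln n)$, and the values $\pi(Q)$ sum to at least
\[
(N\pi_0/C)^t\ge(C\pi_0)^{t(1-a)}=\Omega(n^{a-1}).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:crit}]
Suppose that there is an unseen circuit as in (P2). Every site of $\Lambda_\ell$ that has an unseen path to distance $3\ell$ is connected to this circuit inside $\Lambda_{2\ell}$. By Harris's inequality and (P3),
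\[
\E X_\ell=\Omega\big(\ell^2\,\mathrm{arm}(3\ell)\big)\ge\ell^{91/48-o(1)}.
\]
Next, $X_\ell^2$ is at most the number of ordered pairs of sites of $\Lambda_{2\ell}$ that are joined by an unseen path. If two such sites are at distance $j\ge3$, then each has an unseen path to distance $\lfloor j/3\rfloor$. These two events concern disjoint squares. So
\[
\E X_\ell^2=O\Big(\ell^2+\ell^2\sum_{j=3}^{4\ell}j\,\mathrm{arm}(\lfloor j/3\rfloor)^2\Big)\le\ell^{91/24+o(1)}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:super}]
We use the sprinkling argument of \cite{ACCFR}. Choose $\epsilon>0$ with $p+q\epsilon<\frac12$, and make each unseen site seen independently with probability $\epsilon$. As in the game of Hex, a square with no unseen left-right crossing has a seen top-bottom crossing. By (P1), applied to the seen sites, this has probability at most $\ell e^{-c\ell}$ after the change.

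Suppose that before the change there were at most $j$ disjoint unseen left-right crossings. By Menger's theorem, some set of at most $j$ unseen sites meets every such crossing. The change makes all these sites seen with probability at least $\epsilon^j$. So the supposed event has probability at most $\epsilon^{-j}\ell e^{-c\ell}$. This is exponentially small for $j=\lfloor c_1\ell\rfloor$ with $c_1$ small.

Thus, except with exponentially small probability, there are at least $c_1\ell$ disjoint unseen left-right crossings. By symmetry there is also an unseen top-bottom crossing, and it meets all of them. Their union is connected and has at least $c_1\ell^2$ sites.
\end{proof}

\end{document}
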